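# Finite Termination of Karmarkar's Method with Suitable Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how few iterations Karmarkar's projective method can take when its search direction is left unchanged and its step sizes are chosen as well as possible. Consider a linear program in Karmarkar's form, with optimal value zero and a feasible polytope of dimension $d$. We prove that from every strictly feasible starting point there are positive step sizes for which the method reaches an exact optimal solution within $2d+2$ iterations. No nondegeneracy is assumed. From almost every starting point $d+2$ iterations suffice, and on some problems $d$ are necessary. For a strictly feasible primal-dual pair in standard form with $n$ variables the bound becomes $2n+2$, whereas methods confined to the wide neighborhood of the central path can need exponentially many iterations. These are existence results: the step sizes are constructed from the optimal set, and the potential function may increase along the way.

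## 1 Introduction

This article concerns the number of iterations that an interior-point method needs for the pair of linear programs

$$\min\{c^Tx: Ax=b,\ x\ge 0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. We assume that the set $\mathcal F^0$ of strictly feasible pairs $(x,s)$ is nonempty.

Most of the theory of these methods keeps the iterates near the central path, and this has a cost. Allamigeon, Benchimol, Gaubert and Joswig [2] constructed programs with $3r+1$ inequalities in dimension $2r$ on which a primal-dual method needs $\Omega(2^r)$ iterations if its polygonal trajectory stays in the wide neighborhood of the path. No choice of step sizes avoids this bound. It extends to all self-concordant barriers [4], and the geometric quantity behind it is identified in [3].

Potential-reduction methods impose no neighborhood. Tütüncü [17] asked whether fast local convergence is possible without one. He proved that a primal-dual Iri-Imai method converges quadratically, even on degenerate problems. We take up the global form of his question: once neighborhoods are dropped, can the search direction of a classical interior-point method reach an optimal solution in a number of steps that is polynomial in the dimension alone?

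We show that it can, for the original method of Karmarkar [11]. The direction is the one he prescribed, and the only freedom is one positive step size per iteration. For a problem in his form, with optimal value zero and a $d$-dimensional feasible polytope, we prove the following.

- From **every** strictly feasible point, suitable step sizes give an exact optimal solution within $2d+2$ iterations (Theorem 5.2).
- From almost every such point, $d+2$ iterations suffice (Theorem 5.1).
- There are problems that require $d$ iterations from almost every starting point, even for a sufficiently accurate approximate solution (Theorem 5.3).

Applied to (1), the method moves along combinations of the same projected vectors as the algorithm of [17], with different coefficients. It can terminate at a strictly complementary solution in $2n+2$ iterations (Corollary 5.1). On the examples of [2] this is $O(r)$ iterations, against $\Omega(2^r)$ inside the neighborhood.

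The scope of these results should be kept in mind. Our step sizes are constructed using the optimal set, so we do not obtain a strongly polynomial algorithm. The iterates pass very close to the boundary, and neither the potential nor the normalized objective value need decrease at each iteration.

The mechanism is as follows. In homogeneous coordinates, a component of the iterate that has been made very small is hardly affected by later steps. By stepping almost to the boundary, we can therefore use each step size to fix one more component at a tiny value of our choice. After $d+1$ steps all components are tiny, and normalization magnifies them into a prescribed point.

This fails if several facets are reached at once, and on special instances such ties occur for every choice of step sizes. Our main structural result handles all these instances: the Zariski closure of the set of points reachable from any interior point is a linear subspace (Theorem 4.1). Inside that subspace, ties can be avoided.

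We know of no earlier bound for Karmarkar's method that depends on the dimension alone, under any choice of step sizes. Exact termination is known for layered least-squares methods, with bounds that involve a condition number [18] or are exponential in the worst case [3]. The closest work in technique is that of Megiddo and Shub [12]. They extended the affine-scaling and projective vector fields differentiably to the boundary and studied orbits near faces and vertices. Lemma 3.1 is a version of their extension result, and it plays the role that the projection estimates play in [16, 17].

In spirit, our theorem is a diameter bound, like the quasi-polynomial bound for edge walks [10] and Natura's strongly polynomial bound for circuit walks [13]. Those walks choose among many directions at each point. Here only one direction is available.

Section 2 describes the method and its primal-dual variant. Section 3 analyzes the search direction, and Section 4 the set of reachable points. The termination results are proved in Section 5, and Section 6 concludes. Section 7 contains the proof of Lemma 3.1.

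We write $e$ for a vector of ones and $\circ$ for the componentwise product. A capital letter denotes the diagonal matrix of the corresponding vector. Subscripts on vectors denote components, and superscripts denote iterations. The support of $z$ is $I(z)=\{j:z_j\neq0\}$, and ri stands for relative interior. "Almost every" refers to Lebesgue measure on the relevant subspace.

## 2 Karmarkar's Method and a Primal-Dual Variant

Let $\mathcal L\subset\mathbb R^N$ be a subspace of dimension $d+1$. Karmarkar's form is

$$\min\{w^Tz: z\in\mathcal L,\ e^Tz=1,\ z\ge0\}.\tag{2}$$

We make his standing assumptions: $\mathcal L$ contains a positive vector, the optimal value is zero, and $w^Tz$ is not identically zero on $\mathcal L$. Put

$$\mathcal K=\{z\in\mathcal L:z\ge0\},\qquad \Omega=\{z\in\mathcal K:w^Tz=0\}.$$

The optimal solutions are the normalized nonzero points of $\Omega$. Every positive $z\in\mathcal L$ has $w^Tz>0$.

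We define the search direction on all of $\mathcal L$, including points with zero or negative components. For an index set $I$, let $\mathcal L_I=\{h\in\mathcal L:h_j=0\text{ for }j\notin I\}$. If $z\in\mathcal L$ has support $I$, let $Q(z)$ be the unique vector in $\mathcal L_I$ such that

$$\sum_{j\in I}\frac{Q_j(z)h_j}{z_j^2}=w^Th\qquad\text{for all }h\in\mathcal L_I.\tag{3}$$

Set $r_j(z)=Q_j(z)/z_j$ for $j\in I$, and $r_j(z)=0$ otherwise. Taking $h=z$ and $h=Q(z)$ in (3) gives

$$e^Tr(z)=w^Tz,\qquad w^TQ(z)=\|r(z)\|^2.\tag{4}$$

A *step* of size $\alpha$ is the map

$$T_\alpha(z)=z-\alpha Q(z)=z\circ\big(e-\alpha r(z)\big).\tag{5}$$

Since $Q(\lambda z)=\lambda^2Q(z)$, we have

$$T_\alpha(\lambda z)=\lambda T_{\lambda\alpha}(z)\qquad\text{for all real }\lambda.\tag{6}$$

The following conical description of Karmarkar's iteration is well known; see Gonzaga [7].

**Proposition 2.1** *Let $z\in\mathcal L$ be positive. Up to normalization, the feasible points obtained from $z$ by Karmarkar's iteration with a positive step size are the nonzero nonnegative vectors $T_\alpha(z)$ with $\alpha>0$.*

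**Proof:** By (3), $r=r(z)$ is the orthogonal projection of $Zw$ onto $Z^{-1}\mathcal L$, a subspace that contains $e$. Karmarkar projects $Zw$ onto $Z^{-1}\mathcal L\cap e^\perp$. The result is $r-(g/N)e$, where $g=w^Tz$. His step of size $\lambda>0$ leads to the normalization of

$$Z\big(e-\lambda(r-(g/N)e)\big)=(1+\lambda g/N)\,T_\alpha(z),\qquad \alpha=\frac{\lambda}{1+\lambda g/N}.$$

This gives every $\alpha\in(0,N/g)$. Conversely, if $T_\alpha(z)$ is nonnegative and nonzero, summing the numbers $1-\alpha r_j$ and using (4) shows that $\alpha<N/g$. □

By (6), we may omit the normalization.

**Algorithm 1** *Let $z^0\in\mathcal L$ be positive, and let $k=0$.*

1. *If $w^Tz^k=0$, stop.*
2. *Choose $\alpha>0$ such that $T_\alpha(z^k)$ is either positive or a nonzero point of $\Omega$.*
3. *Set $z^{k+1}=T_\alpha(z^k)$ and $k=k+1$. Go to step 1.*

To apply the algorithm to (1), fix $(x^0,s^0)\in\mathcal F^0$ and take

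$$\mathcal L=\{(x,s,\theta):Ax=\theta b,\ s-\theta c\in\operatorname{range}A^T\},\qquad w=\big(s^0,\ x^0,\ -(x^0)^Ts^0\big).\tag{7}$$

Then $N=2n+1$ and $d=n$. When $\theta=1$ we have $w^Tz=x^Ts$. Every nonzero point of $\mathcal K$ with $\theta=0$ has $w^Tz>0$. So the standing assumptions hold, and nonzero points of $\Omega$ have $\theta>0$.

For this problem, Karmarkar's potential $N\ln w^Tz-\sum_j\ln z_j$ is the Tanabe-Todd-Ye potential with parameter $2n+1$. As in [17], let $\Xi$ and $\Sigma$ be the orthogonal projections onto the null space of $AX$ and the range of $S^{-1}A^T$. Let

$$\nu=XSe/x^Ts,\qquad \beta_2=\nu^T(\Xi+\Sigma)e,\qquad \beta_3=e^T(\Xi+\Sigma)e.$$

**Proposition 2.2** *For the data (7), an iteration of Algorithm 1, normalized to $\theta=1$, moves $(x,s)$ by a positive multiple of the direction*

$$X^{-1}\Delta x=\omega\,\Xi e-\Xi\nu,\qquad S^{-1}\Delta s=\omega\,\Sigma e-\Sigma\nu,\qquad \omega=\frac{1-\beta_2}{2n+1-\beta_3}.\tag{8}$$

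**Proof:** Write $Q(x,s,1)=(Q_x,Q_s,q)$ and $g=x^Ts$. The new value of $\theta$ is $1-\alpha q>0$. After normalization, the displacement is $\alpha/(1-\alpha q)$ times the feasible direction $(qx-Q_x,\ qs-Q_s)$.

For $h=(h_x,h_s,0)\in\mathcal L$ we have $w^Th=s^Th_x+x^Th_s$. Using these $h$ in (3) gives

$$X^{-1}(qx-Q_x)=\Xi(qe-g\nu),\qquad S^{-1}(qs-Q_s)=\Sigma(qe-g\nu).$$

The first identity in (4) now reads $(2n+1-\beta_3)q+g\beta_2=g$. Since $\beta_3\le 2n$, this gives $q=g\omega$. □

## 3 Analysis of the Search Direction

The results of this section hold on the whole subspace $\mathcal L$, and step sizes may be any real numbers.

### 3.1 Behavior at the Boundary

**Lemma 3.1** *The map $r$ is continuous and the map $Q$ is continuously differentiable on $\mathcal L$. If $z$ has support $I$, then $Q'(z)$ maps $\mathcal L$ into $\mathcal L_I$, and*

$$\sum_{j\in I}\frac{(Q'(z)u)_j\,h_j}{z_j^2}=2\sum_{j\in I}\frac{r_j(z)\,u_jh_j}{z_j^2}\qquad(u\in\mathcal L,\ h\in\mathcal L_I).\tag{9}$$

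**Proof:** See Section 7. □

By (3) and (9), on the set of points with a given support, $Q$, $r$ and $Q'$ are rational functions without poles.

We call a step of size $\alpha$ *regular at $z$* if $T_\alpha'(z)$ is invertible. This derivative preserves $\mathcal L_I$ and acts as the identity modulo $\mathcal L_I$. By (9), its restriction to $\mathcal L_I$ is invertible exactly when the form $\sum_{j\in I}(1-2\alpha r_j)u_jh_j/z_j^2$ is nondegenerate on $\mathcal L_I$. In particular,

$$\text{a step is regular at }z\text{ if }\ \alpha r_j(z)>\tfrac12\ \text{ for all }j\in I(z).\tag{10}$$

Sufficiently short steps are also regular.

### 3.2 Regular Paths to the Origin

A vector $h$ *conforms* to $z$ if $h_jz_j>0$ whenever $h_j\ne0$. We call $z\in\mathcal L$ *definite* if $w^Th>0$ for every nonzero $h\in\mathcal L$ that conforms to $z$. This property depends only on the sign pattern of $z$. It passes to all vectors of $\mathcal L$ that conform to $z$.

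The next observation is a form of the known fact that weighted least-squares solutions lie in bounded cells of the underlying hyperplane arrangement [8].

**Lemma 3.2** *$Q(z)$ is definite for every $z\in\mathcal L$.*

**Proof:** A nonzero $h\in\mathcal L$ that conforms to $Q(z)$ lies in $\mathcal L_{I(z)}$ and makes the left side of (3) positive. □

**Lemma 3.3** *Let $z\in\mathcal L$ be nonzero and definite, with support $I$.*

*(a) There is $\bar y\in\mathcal L$ with the sign pattern of $z$ such that the numbers $r_j(\bar y)$, $j\in I$, are equal and positive.*

*(b) There is a finite composition $T$ of steps such that $T(z)=0$ and $T'(z)$ is invertible.*

**Proof:** Let $C$ be the set of vectors in $\mathcal L$ with the sign pattern of $z$. On $C$, define

$$\phi(y)=|I|\ln w^Ty-\sum_{j\in I}\ln|y_j|.$$

This function is invariant under positive scaling. Since $z$ is definite, the slice $\{y\in C:w^Ty=1\}$ is bounded, so $\phi$ has compact sublevel sets on it. By (4),

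$$\phi'(y)Q(y)=\frac{|I|\,\|r(y)\|^2-(e^Tr(y))^2}{w^Ty}.$$

This is positive unless the $r_j(y)$, $j\in I$, are all equal.

Let $\mathcal R$ be the set of points that can be reached from $z$ by finitely many regular steps with all intermediate and final points in $C$. Take a sequence in $\mathcal R$ along which $\phi$ tends to its infimum over $\mathcal R$. Normalize it to the slice, and let $\bar y\in C$ be an accumulation point.

Suppose that $\phi'(\bar y)Q(\bar y)>0$. Then one fixed short step is regular, stays in $C$, and decreases $\phi$ by a fixed amount at all points of $C$ near $\bar y$. By (6), this contradicts the definition of the infimum. So the $r_j(\bar y)$, $j\in I$, are equal, and by (4) they are positive. This proves (a).

It follows that some $y\in\mathcal R$ satisfies $\min_{j\in I}r_j(y)>\frac12\max_{j\in I}r_j(y)>0$. By (10), the step of size $1/\max_j r_j(y)$ is regular at $y$. By (5), it leads to a vector that conforms to $z$ and has smaller support. That vector is again definite, so (b) follows by induction on $|I|$. □

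## 4 The Set of Reachable Points

### 4.1 Basics and Notation

A *family* is a continuously differentiable map $\gamma:\mathbb R^l\to\mathcal L$ that agrees with a rational map outside a proper algebraic subset of $\mathbb R^l$. A property holds for *generic* parameters if it holds outside such a subset. Let $\mathcal V(\gamma)$ be the real Zariski closure of the image of $\gamma$.

We use three standard facts [5]:

- The set $\mathcal V(\gamma)$ is irreducible.
- Its dimension is the rank of $\gamma'$ at generic parameters.
- A proper algebraic subset of an irreducible algebraic set has smaller dimension.

The generic values of a family have a common support $I$, which we call the support of $\gamma$. By Section 3.1, $Q(\gamma(\cdot))$ is again a family.

If $f$ is a polynomial, then on the points of support $I$ the function $f(y,Q(y))$ is a quotient of polynomials with nonvanishing denominator. This gives the following principle.

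**(P)** If $f(y,Q(y))=0$ at all values of $\gamma$, then $f(y,Q(y))=0$ at every point of $\mathcal V(\gamma)$ with support $I$.

Given a family $\gamma$, define

$$\gamma_i(\theta,\lambda,\alpha_1,\dots,\alpha_i)=T_{\alpha_i}\cdots T_{\alpha_1}\big(\lambda\gamma(\theta)\big),\qquad i=0,1,2,\dots$$

These are families with the same support as $\gamma$. By (6), their images are closed under scalar multiplication. The sets $\mathcal V(\gamma_i)$ increase with $i$, because $T_0$ is the identity. Let $\mathcal V_\infty(\gamma)$ be their union.

The next lemma is an algebraic version of the dimension count used for discrete-time control systems; compare [9].

**Lemma 4.1** *We have $\mathcal V_\infty(\gamma)=\mathcal V(\gamma_i)$ for some $i\le\dim\mathcal V_\infty(\gamma)-\dim\mathcal V(\gamma_0)$.*

**Proof:** Every strict inclusion in the chain raises the dimension. So it suffices to show that the chain is constant after its first repetition.

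Suppose that $\mathcal V(\gamma_{i+1})=\mathcal V(\gamma_i)$. By (P), each $T_\alpha$ maps the points of this set with support $I$ into the set. The generic values of $\gamma_{i+1}$ are such points. Hence $\mathcal V(\gamma_{i+2})=\mathcal V(\gamma_{i+1})$, and the argument repeats. □

### 4.2 Linearity

Fix a positive $z^0\in\mathcal L$, regard it as a constant family, and put $\mathcal V=\mathcal V_\infty(z^0)$.

**Theorem 4.1** *The set $\mathcal V$ has the following properties.*

*(a) It is a linear subspace that contains $z^0$.*

*(b) $Q(z)\in\mathcal V$ for every positive $z\in\mathcal V$.*

*(c) The positive multiples of the positive points that Algorithm 1 can reach from $z^0$ in at most $\dim\mathcal V-1$ iterations contain a nonempty open subset of $\mathcal V$.*

**Proof:** Let $\xi_i$ be the families generated by $z^0$, and let $\mathcal O$ be the union of their images. By Lemma 4.1, $\mathcal V=\mathcal V(\xi)$, where $\xi=\xi_k$ for some $k\le\dim\mathcal V-1$.

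The Euclidean closure $\overline{\mathcal O}$ lies in $\mathcal V$. It is invariant under scalar multiplication and, by Lemma 3.1, under all steps. It is also invariant under $Q$, since $Q(z)=-\lim_{\alpha\to\infty}T_\alpha(z)/\alpha$.

Consider the family $\gamma=Q(\xi(\cdot))$ and put $\mathcal U=\mathcal V_\infty(\gamma)$. All values of all the $\gamma_i$ lie in $\overline{\mathcal O}$, so $\mathcal U\subset\mathcal V$. We first show that $\mathcal U$ is a subspace.

Choose $i$ with $\mathcal U=\mathcal V(\gamma_i)$. Choose a parameter $\zeta=(\theta,\lambda,\alpha_1,\dots,\alpha_i)$ at which $\gamma_i'$ has rank $\dim\mathcal U$, with $\lambda>0$ and with step sizes so small that $\gamma_i(\zeta)$ has the sign pattern of $\gamma(\theta)$. This is possible because generic parameters are dense. By Lemma 3.2, $\gamma_i(\zeta)$ is definite.

Lemma 3.3(b) gives a composition $T$ of steps that sends $\gamma_i(\zeta)$ to $0$ and has an invertible derivative there. (If $\gamma_i(\zeta)=0$, take the identity.) The map $\Psi=T(\gamma_i(\cdot))$ takes its values in $\mathcal U$, vanishes at $\zeta$, and has a derivative of rank $\dim\mathcal U$ at $\zeta$. The set $\mathcal U$ is closed and invariant under scalar multiplication, so

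$$\Psi'(\zeta)v=\lim_{t\to0}\Psi(\zeta+tv)/t\in\mathcal U\qquad\text{for every }v.$$

Thus the irreducible set $\mathcal U$ contains a subspace of its own dimension. It therefore equals that subspace.

By construction, $Q(z)\in\mathcal U$ at all values $z$ of $\xi$. By (P), the same holds at every $z\in\mathcal V$ with full support. This proves (b).

It also shows, by induction on $i$, that the generic values of $\xi_i$ lie in $\mathbb Rz^0+\mathcal U$. Hence

$$\mathcal U\subset\mathcal V\subset\mathbb Rz^0+\mathcal U.$$

If $\mathcal V\neq\mathcal U$, then $\dim\mathcal V>\dim\mathcal U$ by irreducibility, and so $\mathcal V=\mathbb Rz^0+\mathcal U$. This proves (a).

Finally, $\xi'$ has rank $\dim\mathcal V$ at some parameter with $\lambda>0$ and small positive step sizes. Near that parameter all intermediate points are positive, and the values of $\xi$ cover an open subset of $\mathcal V$. Together with (6), this proves (c). □

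Let $J$ be the common support of the points of $\operatorname{ri}\Omega$, and let $\bar J$ be its complement. Then $\Omega=\mathcal K\cap\mathcal L_J$, and $\Omega$ spans $\mathcal L_J$. The next lemma uses a familiar property of affine-scaling trajectories [1].

**Lemma 4.2** *The subspace $\mathcal V$ meets $\operatorname{ri}\Omega$.*

**Proof:** Let $z(t)$ solve $\dot z=-Q(z)$ with $z(0)=z^0$. As long as it is positive, it stays in $\mathcal V$ by Theorem 4.1(b). By (3), it satisfies

$$\sum_j\frac{h_j}{z_j(t)}=\sum_j\frac{h_j}{z^0_j}+t\,w^Th\qquad(h\in\mathcal L).$$

The choice $h=z^0$ keeps $z(t)$ away from the boundary on finite time intervals. The choice $h=z(t)$ shows that $z(t)$ is bounded and that $w^Tz(t)\le N/t$. So the solution exists for all $t\ge0$, and its accumulation points lie in $\Omega\cap\mathcal V$.

The choice $h\in\operatorname{ri}\Omega$ bounds $z_j(t)$ away from zero for $j\in J$. So the accumulation points lie in $\operatorname{ri}\Omega$. □

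## 5 Finite Termination

### 5.1 Maximal Steps

If $z\in\mathcal K\setminus\Omega$, then $\max_jr_j(z)>0$ by (4). The *maximal step* from $z$ has size $1/\max_jr_j(z)$ and leads to a point $z^+\in\mathcal K$ with smaller support. We call an index *blocking* if it attains the maximum.

We define *good* points of $\mathcal K$ recursively. Every point of $\Omega$, including $0$, is good. A point $z\notin\Omega$ is good if $z^+$ is good and

$$\dim\mathcal L_{I(z^+)}=\dim\mathcal L_{I(z)}-1.$$

The equation says that the maximal step ends in the relative interior of a facet of the smallest face containing $z$. Goodness is invariant under positive scaling.

**Lemma 5.1** *In every face $F$ of $\mathcal K$, almost every point is good.*

**Proof:** We use induction on $\dim F$. There is nothing to prove if $F\subset\Omega$. Otherwise, let $I$ be the support of the points of $\operatorname{ri}F$, so that $F$ spans $\mathcal L_I$.

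Consider an index $j$ that is blocking at some point $z\in\operatorname{ri}F$. We claim that

$$\delta_j(y)=\det\Big(\big(r_j(y)\,\mathrm{Id}-Q'(y)\big)\big|_{\mathcal L_I}\Big)$$

is nonzero for almost every $y\in\mathcal L_I$.

The vector $Q(z)$ is definite, and $j$ belongs to its support. Lemma 3.3(a) gives $\bar y\in\mathcal L_I$ with the same support as $Q(z)$ and with $r(\bar y)$ constant and positive on that support. By (10), the step of size $1/r_j(\bar y)$ is regular at $\bar y$. Hence $\delta_j(\bar y)\neq0$. The function $\delta_j$ is continuous on $\mathcal L_I$ and rational on the dense set of points with support $I$. The claim follows.

The rational map $\pi_j(y)=y-Q(y)/r_j(y)$ takes its values in the hyperplane $H_j=\{h\in\mathcal L_I:h_j=0\}$. Its derivative differs from $\mathrm{Id}-Q'(y)/r_j(y)$ by an operator of rank at most one. So $\pi_j$ is a submersion onto $H_j$ at almost every point, and preimages of null subsets of $H_j$ are null.

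Let $B_j$ consist of the points of $F\cap H_j$ other than good points in the relative interior of a facet of $F$. If $F\cap H_j$ is a facet, then $B_j$ is null in $H_j$ by induction. If it is not a facet, then $B_j$ is null because its dimension is too small.

A point of $\operatorname{ri}F$ that is not good lies in $\pi_j^{-1}(B_j)$ for one of its blocking indices $j$. These finitely many sets are null. □

For a good positive point $z^0$, we fix the following notation.

- The points $p^0=z^0,p^1,\dots,p^l$ are obtained by successive maximal steps, and $p^l$ is the first of them in $\Omega$.
- The $i$-th step has size $\bar\alpha_i$ and a blocking index $j_i$.
- We write $\mathcal L_i=\mathcal L_{I(p^i)}$.

Then $\mathcal L_0=\mathcal L$ and

$$\mathcal L_i=\{h\in\mathcal L_{i-1}:h_{j_i}=0\},\qquad \dim\mathcal L_i=d+1-i.\tag{11}$$

In particular, $l\le d+1$. The points $p^1,\dots,p^l$ lie on the boundary, so they are not iterates of Algorithm 1. An explicit perturbation of the step sizes already gives approximate termination.

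**Proposition 5.1** *Let $z^0$ be good and positive, and let $y\in\mathcal L$ be positive. For $i=1,\dots,l$, choose the $i$-th step size so that $z^i_{j_i}=t\,y_{j_i}$. For all small $t>0$, the step sizes and the iterates are positive. As $t\downarrow0$, the point $z^l/e^Tz^l$ tends to an optimal solution or to $y/e^Ty$.*

*Consequently, for every $\varepsilon>0$, at most $d+1$ iterations suffice to bring the objective value of (2) below $\varepsilon$.*

**Proof:** The $i$-th step size is $(z^{i-1}_{j_i}-ty_{j_i})/Q_{j_i}(z^{i-1})$. The step sizes and iterates are thus continuously differentiable in $t$ near $0$. At $t=0$ they equal $\bar\alpha_i$ and $p^i$.

Let $v^i$ be the derivative of $z^i$ at $t=0$. We claim that $v^i-y\in\mathcal L_i$. This is trivial for $i=0$. By Lemma 3.1, $v^i-v^{i-1}\in\mathcal L_{i-1}$. By the choice of step size, $v^i_{j_i}=y_{j_i}$. So (11) gives the induction step.

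Every component that vanishes at $p^i$ therefore equals $ty_j+o(t)$ at $z^i$. This proves positivity.

If $p^l\ne0$, the normalized iterate tends to the optimal solution $p^l/e^Tp^l$. If $p^l=0$, then $z^l=ty+o(t)$. For the last assertion, take $y$ with $w^Ty/e^Ty<\varepsilon$. □

### 5.2 Exact Termination

We next find positive points from which a single step is optimal.

**Lemma 5.2** *Let $\bar p\in\operatorname{ri}\Omega$. There is a smooth map $u(p,t)\in\mathcal L$, defined for $(p,t)\in\mathcal L_J\times\mathbb R$ near $(\bar p,0)$, such that for $t>0$ the point $p+tu(p,t)$ is positive and*

$$T_{1/t}\big(p+tu(p,t)\big)=p.$$

**Proof:** We need $u_{\bar J}>0$ and $Q(p+tu)=t^2u$. Let $\mathcal M$ be a complement of $\mathcal L_J$ in $\mathcal L$. Since $w^Th=0$ on $\mathcal L_J$, for $t>0$ equation (3) splits into

$$\sum_{j\in\bar J}\frac{h_j}{u_j}+t^2\sum_{j\in J}\frac{u_jh_j}{(p_j+tu_j)^2}=w^Th\qquad(h\in\mathcal M),\tag{12}$$

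$$\sum_{j\in J}\frac{u_jh_j}{(p_j+tu_j)^2}=0\qquad(h\in\mathcal L_J).\tag{13}$$

Write $u=u'+u''$ with $u'\in\mathcal M$ and $u''\in\mathcal L_J$, and set $(p,t)=(\bar p,0)$. Equation (12) then says that $u'$ is a stationary point of

$$w^Tu'-\sum_{j\in\bar J}\ln u'_j\qquad\text{on }\{u'\in\mathcal M:u'_{\bar J}>0\}.$$

This domain is nonempty, because $\mathcal L$ contains a positive vector. The Hessian is positive definite, because $u'\mapsto u'_{\bar J}$ is injective on $\mathcal M$.

If $u'\in\mathcal M$ is nonzero and $u'_{\bar J}\ge0$, then $\bar p+\epsilon u'\in\mathcal K\setminus\Omega$ for small $\epsilon>0$, and so $w^Tu'>0$. The function therefore has a minimizer, which solves (12).

Given this $u'$, equation (13) is a linear system for $u''$ with a positive definite matrix. The Jacobian of (12)–(13) in $(u',u'')$ is block triangular with invertible diagonal blocks. The implicit function theorem completes the proof. □

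**Theorem 5.1** *If $z^0$ is good and positive, there are step sizes for which Algorithm 1 stops at a point of $\operatorname{ri}\Omega$ after at most $d+2$ iterations. This applies to almost every positive $z^0\in\mathcal L$.*

**Proof:** Let $E(\alpha)=T_{\alpha_l}\cdots T_{\alpha_1}(z^0)$. This map is continuously differentiable, and $E(\bar\alpha)=p^l$. We establish two of its properties.

First, $Q(p^{i-1})\in\mathcal L_{i-1}\setminus\mathcal L_i$. By Lemma 3.1, the derivatives of all later steps act as the identity modulo $\mathcal L_i$. So $\partial E/\partial\alpha_i\in\mathcal L_{i-1}\setminus\mathcal L_i$ at $\bar\alpha$. By (11), the map

$$\alpha\mapsto E(\alpha)\bmod\mathcal L_l\tag{14}$$

is a local diffeomorphism onto a neighborhood of $0$ in $\mathcal L/\mathcal L_l$.

Second, if $\alpha$ is close to $\bar\alpha$ and $E(\alpha)>0$, then all intermediate points $z^i$ are positive. If $p^i_j>0$, then $z^i_j>0$ by continuity. If $p^i_j=0$, then $r_j(p^k)=0$ for all $k\ge i$. By the continuity of $r$, the factors that multiply $z^i_j$ in the later steps (5) are close to $1$. So $z^i_j$ has the same sign as $E_j(\alpha)$.

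Now take $q\in\operatorname{ri}\Omega$ and a small $\epsilon>0$. By (14), there is $\alpha'$ near $\bar\alpha$ with $\bar p:=E(\alpha')\in\epsilon q+\mathcal L_l$. Since $\mathcal L_l\subset\mathcal L_J$, we have $\bar p\in\mathcal L_J$. The components of $\bar p$ on the support of $p^l$ are positive by continuity. Its other components in $J$ equal $\epsilon q_j>0$. Thus $\bar p\in\operatorname{ri}\Omega$.

With $u$ from Lemma 5.2, consider the equation

$$E(\alpha)-p-t\,u(p,t)=0,\qquad p\in\mathcal L_J.$$

It holds at $(\alpha,p,t)=(\alpha',\bar p,0)$. The derivative with respect to $(\alpha,p)$ at that point is onto $\mathcal L$, by (14) and the inclusion $\mathcal L_l\subset\mathcal L_J$. So for small $t>0$ there is a solution $(\alpha,p)$ near $(\alpha',\bar p)$.

For this solution $E(\alpha)$ is positive. By the second property, the $l$ steps are valid iterations of Algorithm 1. One more step, of size $1/t$, leads to $p\in\operatorname{ri}\Omega$. The total is $l+1\le d+2$. The last assertion follows from Lemma 5.1 with $F=\mathcal K$. □

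We can now prove the main result.

**Theorem 5.2** *Under the standing assumptions on (2), for every positive $z^0\in\mathcal L$ there are step sizes for which Algorithm 1 stops at a point of $\operatorname{ri}\Omega$ after at most $2d+2$ iterations.*

**Proof:** Let $\mathcal V$ be the subspace of Theorem 4.1. Consider problem (2) with $\mathcal V$ in place of $\mathcal L$. It satisfies the standing assumptions, because $\mathcal V$ contains $z^0$ and, by Lemma 4.2, a point of $\operatorname{ri}\Omega$. For the same reason, the relative interior of its optimal cone $\Omega\cap\mathcal V$ lies in $\operatorname{ri}\Omega$.

At a positive $z\in\mathcal V$, the vector $Q(z)$ lies in $\mathcal V$ and satisfies (3) for all $h\in\mathcal V$. It is therefore also the search direction of the restricted problem. So Algorithm 1 has the same runs from $z^0$ on the two problems.

By Theorem 4.1(c), and Lemma 5.1 for the restricted problem, at most $\dim\mathcal V-1$ iterations lead to a positive point that is good for that problem. By Theorem 5.1, at most $\dim\mathcal V+1$ further iterations lead to $\operatorname{ri}(\Omega\cap\mathcal V)$. The total is at most $2\dim\mathcal V\le2d+2$. □

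**Corollary 5.1** *For the pair (1) and every $(x^0,s^0)\in\mathcal F^0$, there is a sequence of at most $2n+2$ steps along the direction (8) that ends at a strictly complementary optimal solution. Each step has one positive step size, common to $x$ and $s$, and all iterates except the last lie in $\mathcal F^0$. For almost every starting point, $n+2$ steps suffice.*

**Proof:** Apply Theorems 5.1 and 5.2 to (7), and use Proposition 2.2. Points in the relative interior of the optimal set are strictly complementary by the Goldman-Tucker theorem. □

### 5.3 A Lower Bound

**Theorem 5.3** *Let $d\ge1$, $\mathcal L=\mathbb R^{d+1}$ and $w=(1,\dots,1,0)$. For almost every positive $z^0$ there is $\varepsilon>0$ such that no run of Algorithm 1 brings the objective value of (2) below $\varepsilon$ in fewer than $d$ iterations.*

**Proof:** A step leaves $z_{d+1}$ fixed and applies the map $a\mapsto a(1-\alpha a)$ to each other component. For $\alpha\in\mathbb R^{d-1}$, let $f_\alpha$ be the composition of $d-1$ such maps. It is a nonzero polynomial, since $f_\alpha'(0)=1$.

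The algebraic set

$$\{(\alpha,a)\in\mathbb R^{d-1}\times\mathbb R^d:f_\alpha(a_1)=\dots=f_\alpha(a_d)=0\}$$

has finite fibers over $\alpha$, so its dimension is at most $d-1$. Its projection $B$ to $\mathbb R^d$ is therefore a null set.

Suppose that runs from $z^0$ with fewer than $d$ iterations achieve objective values tending to zero. The iterates are bounded. After passing to a subsequence, we may assume that the runs have equal length and that each iterate converges.

Let $k\le d-1$ be the first index for which $\max_{j\le d}z^k_j\to0$. For $i\le k$, the $i$-th step size is at most $1/\max_{j\le d}z^{i-1}_j$, which stays bounded. Take limits of these $k$ step sizes along a further subsequence, and pad the resulting vector with zeros. This shows that $(z^0_1,\dots,z^0_d)\in B$. □

## 6 Conclusion

With the best step sizes, Karmarkar's method solves every problem in his form exactly, from every interior point, in at most $2d+2$ iterations. The worst case is at least $d$. For almost all starting points the upper and lower bounds differ by two.

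So the exponential lower bounds for path-following methods have no counterpart for Karmarkar's direction with arbitrary step sizes. A superlinear lower bound for his method must use some property of the step-size rule.

Several questions remain. The first is whether a polynomial bound in $d$ survives when every step must decrease the potential. The second is whether an analogous theorem holds for the Iri-Imai direction of [17], which our proof does not cover. The third is whether the factor $2$ in Theorem 5.2 can be removed. Finally, a rule that computes terminating step sizes with polynomially many arithmetic operations in the dimension would solve linear programming within such a bound. We have shown only that those step sizes exist.

## 7 Proof of Lemma 3.1

For $z\in\mathcal L$ with full support, let $R(z)$ be the projection of $\mathbb R^N$ onto $\mathcal L$ that is orthogonal for the inner product $\sum_ja_jb_j/z_j^2$. We use the theorem of Dikin [6], Stewart [14] and Todd [15]: the projections onto a fixed subspace that are orthogonal for positive diagonal inner products have uniformly bounded Euclidean norms.

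For any $a\in\mathbb R^N$, equation (3) gives

$$w^TR(z)a=\sum_j\frac{Q_j(z)\,(R(z)a)_j}{z_j^2}=\sum_j\frac{Q_j(z)\,a_j}{z_j^2}.$$

Hence $Z^{-2}Q(z)=R(z)^Tw$, and there is a constant $\kappa$ with

$$|Q_j(z)|\le\kappa z_j^2,\qquad |r_j(z)|\le\kappa|z_j|.\tag{15}$$

Differentiating (3) gives

$$Q'(z)u=2R(z)\big(r(z)\circ u\big)\qquad(u\in\mathcal L).\tag{16}$$

Now let $z$ tend, through points of full support, to a point $p\in\mathcal L$ with support $I$. By (15), $Q(z)$ is bounded and its accumulation points lie in $\mathcal L_I$. Passing to the limit in (3) for $h\in\mathcal L_I$ shows that each of them equals $Q(p)$. So $Q(z)\to Q(p)$. Using (15) again for $j\notin I$, we also get $r(z)\to r(p)$.

Next, fix $u\in\mathcal L$ and put $a=r(p)\circ u$, which vanishes outside $I$. Since $R(z)$ is bounded, (16) gives $Q'(z)u=2R(z)a+o(1)$.

The vector $v=R(z)a$ minimizes $\sum_j(v_j-a_j)^2/z_j^2$ over $\mathcal L$. Comparison with the zero vector gives

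$$\sum_{j\notin I}\frac{v_j^2}{z_j^2}\le\sum_{j\in I}\frac{a_j^2}{z_j^2}.$$

The right side stays bounded, so $v_j\to0$ for $j\notin I$. Every accumulation point $\bar v$ of $v$ therefore lies in $\mathcal L_I$. It satisfies

$$\sum_{j\in I}\frac{(\bar v_j-a_j)h_j}{p_j^2}=0\qquad(h\in\mathcal L_I),$$

and these conditions determine it uniquely. Hence $Q'(z)$ converges to the operator $D(p):\mathcal L\to\mathcal L_I$ defined by (9) at $p$.

Points of full support are dense in $\mathcal L$. The three limits just proved therefore show that $Q$, $r$ and $D$ are continuous on $\mathcal L$.

A segment whose endpoints $y$ and $z$ have full support contains only finitely many points without full support. Consequently,

$$Q(z)-Q(y)=\int_0^1D\big(y+t(z-y)\big)(z-y)\,dt.$$

By continuity, this identity holds for all $y,z\in\mathcal L$. So $Q$ is continuously differentiable, with derivative $D$. □
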